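# Coupling the Two Terms of the Orthogonal Relaxation for the Quadratic Assignment Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

The matrix lifting of Ding and Wolkowicz for the quadratic assignment problem (***QAP***) works with the pair $(X,Y)$, where $Y=XBX^T$. For orthogonal $X$, the convex hull of each component is known exactly. We ask how well a tractable bound can couple the two. A lower bound for $\min_{X^TX=\mathrm{Id}}\operatorname{trace}(AXBX^T+CX^T)$, with $A,B$ symmetric, has *distortion* $\rho$ if it is always at least the true minimum with $C$ replaced by $\rho C$.

Let $\kappa$ bound the ratio of the spread to the least positive eigenvalue gap, for both $A$ and $B$. The matrix and vector liftings of the orthogonality constraints can have distortion $\Omega(\sqrt n)$ when $\kappa=1$, and $\Omega(\sqrt\kappa)$ when $n=3$. We give convex cuts, and a closed form bound, with distortion $O(\log^4(2\kappa))$ in every dimension. They come from an exact rearrangement theorem for contractions. Conversely, no polynomial time bound has constant distortion unless P = NP. None has distortion $2^{(\log\log 4\kappa)^{1-\eta}}$, for fixed $0<\eta<1$, unless NP has quasipolynomial time algorithms.

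**Keywords:** Quadratic assignment problem, orthogonal relaxation, matrix lifting, singular values, hardness of approximation.

# 1 Introduction

This paper studies the orthogonal relaxation of the ***QAP*** with its linear term retained,

$$
(\boldsymbol{OQAP})\qquad \mu(C):=\min_{X\in\mathcal O}\ \operatorname{trace}(AXBX^T+CX^T).
$$

Here $A,B,C$ are real $n\times n$ matrices, $A$ and $B$ are symmetric, and $\mathcal O$ is the orthogonal group. Linear terms appear even for a homogeneous ***QAP***, once one eliminates the row and column sums [9] or fixes an assignment.

The problem amounts to minimizing $\langle A,Y\rangle+\langle C,X\rangle$ over

$$
\mathcal K(B):=\operatorname{conv}\{(X,XBX^T):X\in\mathcal O\}.
$$

The relaxation of Ding and Wolkowicz [7] rests on the two projections of this set. Their semidefinite constraint confines $X$ to the contractions, which form $\operatorname{conv}\mathcal O$. Their Theorem 2.1 describes the projection onto $Y$ by majorization. We ask how much is lost in joining the two descriptions:

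*If $Y$ is left unchanged, by what factor must $X$ be shrunk to bring a point of a tractable relaxation into $\mathcal K(B)$?*

The following version also covers bounds whose cuts depend on $A$, as those of [7] do.

**Definition 1.1** *A bound $w(\cdot)$ has distortion at most $\rho\ge1$ at $(A,B)$ if*

$$
\mu(\rho C)\le w(C)\le\mu(C)\quad\text{for all }C.
$$

If $\mathcal R\supseteq\mathcal K(B)$ and $(X/\rho,Y)\in\mathcal K(B)$ for all $(X,Y)\in\mathcal R$, then minimizing over $\mathcal R$ has distortion at most $\rho$ for every $A$.

The answer depends on the spacing of the eigenvalues. Let $\kappa(A)$ be the spread $\lambda_{\max}(A)-\lambda_{\min}(A)$ divided by the least positive gap between eigenvalues, with $\kappa(A)=1$ for scalar $A$. Put

$$
L_A:=2+\log_2\kappa(A),\qquad L_B:=2+\log_2\kappa(B).
$$

We obtain distortion $O(L_A^2L_B^2)$, independently of $n$. We also show that achieving distortion $\rho$ is as hard as approximating Label Cover within $O(\rho^2)$. So if Label Cover cannot be approximated within some polynomial factor in polynomial time, the best worst case distortion of a polynomial time bound lies between two positive powers of $L_A+L_B$.

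## 1.1 Outline

Notation and earlier work are in Sections 1.2 and 1.3. Section 2.1 proves the rearrangement theorem, and Section 2.2 uses it to price one off-diagonal block of an orthogonal matrix. This gives lower bounds on the distortion of the standard liftings in Section 2.3, and the new bound, Theorem 2.2, in Section 2.4. The hardness result is Theorem 3.1.

## 1.2 Notation and Preliminaries

We write $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms, and $\sigma_1\ge\sigma_2\ge\cdots$ for singular values. The submatrix of $Q$ with rows $I$ and columns $J$ is $Q_{IJ}$. The matrix units are $E_{ij}$, and $z_+=\max(z,0)$.

After orthogonal changes of basis, $A=\operatorname{Diag}(a)$ and $B=\operatorname{Diag}(b)$, with $a$ nonincreasing and $b$ nondecreasing. Then $\mu(0)=\langle a,b\rangle$ is the eigenvalue bound [8]. Put $\alpha_k=a_k-a_{k+1}$ and $\beta_l=b_{l+1}-b_l$. For $Q\in\mathcal O$, let

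$$
d_{kl}(Q):=\min(k,l)-\sum_{i\le k,\,j\le l}Q_{ij}^2
=\begin{cases}\sum_{i\le k,\,j>l}Q_{ij}^2,&k\le l,\\[2pt] \sum_{i>k,\,j\le l}Q_{ij}^2,&k\ge l.\end{cases}\tag{1.1}
$$

Summation by parts gives

$$
c(Q):=\operatorname{trace}AQBQ^T-\mu(0)=\sum_{k,l}\alpha_k\beta_l\,d_{kl}(Q).\tag{1.2}
$$

Changing signs of rows or columns leaves $c$ unchanged. In particular,

$$
G(C):=\mu(0)-\mu(C)=\max_{Q\in\mathcal O}\ \langle C,Q\rangle-c(Q).
$$

The function $G$ is convex and nonnegative, and $G(0)=0$. Hence $G(\rho C)\ge\rho G(C)$ for $\rho\ge1$.

We use the interlacing theorem together with its converse [10, Section 4.3]. Given $y_1\le\cdots\le y_q$, the numbers $z_1\le\cdots\le z_q$ are the eigenvalues of $\operatorname{Diag}(y)-ww^T$ for some $w\in\mathbb R^q$ if and only if

$$
z_1\le y_1\le z_2\le\cdots\le z_q\le y_q.\tag{1.3}
$$

## 1.3 Known Results for OQAP

For $C=0$, Lagrangian duality is exact [2], and a similar result holds over the contractions [1]. A linear term can create a duality gap [16]. Chen and Xia [5] recently proved that computing $\mu(C)$ is NP-hard, even for $C$ of rank one. Shu [15] proved NP-hardness of the unbalanced Procrustes problem, in which $B$ is a projection. He also notes that the matrix lifting for that problem has two exact projections. These hardness theorems concern the exact optimal value.

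Approximation guarantees for quadratic optimization under orthogonality constraints appear in [13, 12, 6]. Their error is a multiple of the whole, suitably shifted, objective. Such an estimate does not vanish as $C\to0$, so it gives no bound on distortion. We know of no earlier dimension-free guarantee in the sense of Definition 1.1.

Two of our tools have precedents. A $3\times3$ instance of the complementary block and determinant calculation of Sections 2.1 and 2.2 occurs in [5, Lemma 4.1]. The partition in Section 2.4 refines the usual dyadic decomposition into well-separated pairs, see e.g. [4].

# 2 Liftings and Singular Value Cuts

## 2.1 A Rearrangement Theorem for Contractions

For $\delta,z\ge0$, define

$$
h(\delta,z):=\max_{0\le\theta\le1}(\delta\theta-z\theta^2)=
\begin{cases}\delta-z,&\delta\ge2z,\\ \delta^2/(4z),&\delta<2z.\end{cases}
$$

Let $0=x_0\le x_1\le\cdots\le x_p$ and $0=y_0\le y_1\le\cdots\le y_p$. Give the cell $(k,l)\in\{1,\dots,p\}^2$ the weight $\omega(k,l)=(y_k-y_{k-1})(x_l-x_{l-1})$, and extend $\omega$ additively to sets of cells. Consider the triangles and rectangles

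$$
\Delta_t=\{(k,l):k+l\le t+1\},\qquad R_{ij}=\{(k,l):k\le i,\ l\le j\}.
$$

Note that $\omega(R_{ij})=y_ix_j$.

**Theorem 2.1** *For $\delta_1\ge\cdots\ge\delta_p\ge0$, with $M$ ranging over real $p\times p$ matrices,*

$$
\max_{\|M\|\le1}\Big[\sum_t\delta_t\sigma_t(M)-\sum_{i,j}y_ix_jM_{ij}^2\Big]
=\sum_{t=1}^p\ \max_{1\le i,j\le p}\big[h(\delta_t,y_ix_j)-\omega(\Delta_t\setminus R_{ij})\big].\tag{2.1}
$$

Both sides are continuous in the data. For the rest of Section 2.1 we therefore assume that each of the lists $(x_t)$, $(y_t)$, $(\delta_t)$, $1\le t\le p$, has distinct positive entries. We need three lemmas.

**Lemma 2.1** *The left side of (2.1) has a maximizer with exactly one nonzero entry in each row and column.*

**Proof.** Put $D_x=\operatorname{Diag}(x)$ and $D_y=\operatorname{Diag}(y)$. Write $M=U\Sigma V^T$ with $\Sigma=\operatorname{Diag}(\sigma)$, and let $S=U^TD_yU$, $T=V^TD_xV$. We maximize

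$$
F=\langle\delta,\sigma\rangle-\operatorname{trace}S\Sigma T\Sigma
$$

over orthogonal $U,V$ and $\sigma\in[0,1]^p$. At a maximizer, $\sigma$ is nonincreasing.

Stationarity in $U$ and $V$ says that $S$ commutes with $\Sigma T\Sigma$, and $T$ with $\Sigma S\Sigma$. For $K=S\Sigma T$, both $K\Sigma$ and $\Sigma K$ are therefore symmetric. This gives $K_{st}(\sigma_s^2-\sigma_t^2)=0$, so $K$ commutes with $\Sigma$. Also

$$
\partial F/\partial\sigma_t=\delta_t-2K_{tt}.\tag{2.2}
$$

Since $S,T\succ0$, both $K$ and $K\Sigma$ have the rank of $\Sigma$. Thus the block of $K$ on $\ker\Sigma$ vanishes, and (2.2) rules out $\sigma_t=0$.

If $\sigma_t<1$, then $\delta_t=2K_{tt}$. Such a singular value is simple. Indeed, if $\sigma_s=\sigma_t<1$, exchanging columns $s,t$ in both $U$ and $V$ gives another maximizer, and hence $\delta_s=2K_{tt}=\delta_t$. On the block where $\sigma_t=1$, the matrix $K$ is symmetric, and a common rotation of the corresponding columns of $U$ and $V$ makes it diagonal.

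Now $K\Sigma=\operatorname{Diag}(\tau_1,\dots,\tau_p)$ is positive definite and commutes with $S$ and $T$. The values $\tau_t=\delta_t\sigma_t/2$ with $\sigma_t<1$ are distinct. For each level set of $t\mapsto\tau_t$, the corresponding columns of $U$ span an invariant subspace of $D_y$, which is a coordinate subspace. The same holds for $V$ and $D_x$. So, up to permutations of rows and columns, $M$ is a direct sum of square blocks. Restricting the notation to one block, we have

$$
M^TD_yM=\tau D_x^{-1},\qquad \|M\|\le1,\qquad \operatorname{rank}(\mathrm{Id}-MM^T)\le1.\tag{2.3}
$$

Suppose this block has order $q\ge2$. The numbers $\tau/x_j$ are the eigenvalues of $D_y^{1/2}MM^TD_y^{1/2}=D_y-ww^T$, so in sorted order they satisfy (1.3).

Conversely, take any $\tau'$ for which the numbers $\tau'/x_j$ satisfy (1.3). There are a vector $w$ and an orthogonal $O$ with $D_y-ww^T=\tau'OD_x^{-1}O^T$. Then

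$$
M'=\sqrt{\tau'}\,D_y^{-1/2}OD_x^{-1/2}
$$

satisfies (2.3) with $\tau'$. Its quadratic cost is $q\tau'$. It has $q-1$ singular values equal to one, and the last is $|\det M'|$, a fixed positive multiple of $(\tau')^{q/2}$.

Keep the coefficients $\delta_t$ assigned to the block. Its contribution is then a convex function of $\tau'$ on a compact interval of positive numbers, so we may move to an endpoint. There $\tau'/x_j=y_i$ for some $i,j$. Deleting this value from both lists preserves (1.3). Hence $M'$ can be taken to be the direct sum of an entry $1$ at $(i,j)$ and a block of type (2.3) of order $q-1$. Induction completes the proof. ■

**Lemma 2.2** *Let $x,x',y,y'>0$ be scalars, and let $\delta>\delta'>0$ satisfy $\delta<2yx$ and $\delta'<2y'x'$. Put $z_-=\min(y,y')\min(x,x')$ and $z_+=\max(y,y')\max(x,x')$. Then*

$$
h(\delta,z_-)+h(\delta',z_+)\ge h(\delta,yx)+h(\delta',y'x'),
$$

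*and the inequality is strict unless $y\le y'$ and $x\le x'$.*

**Proof.** If $0<\delta<2z$ and $\eta\ge1$, then

$$
h(\delta,\eta z)=h(\delta,z)/\eta,\qquad h(\delta,z/\eta)\ge(2-1/\eta)\,h(\delta,z).
$$

The second relation follows by keeping $\theta=\delta/(2z)$, and it is strict for $\eta>1$. Note that $z_-z_+=(yx)(y'x')$.

If $h(\delta,yx)\ge h(\delta',y'x')$, the claim follows with $\eta=yx/z_-$. Otherwise $\eta=y'x'/z_-$ gives

$$
h(\delta',z_-)+h(\delta,z_+)\ge h(\delta,yx)+h(\delta',y'x').
$$

We have $\partial h/\partial\delta=\min(1,\delta/(2z))$ and $\delta'<2z_+$. So exchanging $\delta$ and $\delta'$ strictly increases the left side, unless $z_-=z_+$. ■

**Lemma 2.3** *Let $0\le r\le p$, and delete rows $i_{r+1}<\cdots<i_p$ and columns $j_{r+1}<\cdots<j_p$. The least cost of a perfect matching of the remaining rows and columns, with costs $y_ix_j$, is at least*

$$
\sum_{t\le r}\omega(\Delta_t)+\sum_{t>r}\omega(\Delta_t\setminus R_{i_tj_t}).\tag{2.4}
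$$

*Equality holds if $r=p$ or $i_{r+1}+j_{r+1}\ge r+2$.*

**Proof.** Let $\nu_k=\#\{t>r:i_t<k\}$ and $\nu'_l=\#\{t>r:j_t<l\}$. A matching pays $\omega(k,l)$ once for each of its pairs with $i\ge k$ and $j\ge l$. There are $r-k+1+\nu_k$ such rows and $r-l+1+\nu_l'$ such columns. So the number of these pairs is at least

$$
(r+2-k-l+\nu_k+\nu'_l)_+ .
$$

Matching in opposite order attains this for all cells at once. The coefficient of $\omega(k,l)$ in (2.4) is

$$
(r+2-k-l+\max(\nu_k,\nu'_l))_+ .
$$

This proves the inequality. The two coefficients can differ only when $\nu_k,\nu'_l>0$. In that case $k\ge i_{r+1}+\nu_k$ and $l\ge j_{r+1}+\nu'_l$, so both vanish if $i_{r+1}+j_{r+1}\ge r+2$. ■

**Proof of Theorem 2.1.** Let $\gamma_t$ be the $t$-th maximum on the right of (2.1). The choice $i=j=1$ shows that $\gamma_t\ge\delta_t-\omega(\Delta_t)$. Call $t$ *full* if equality holds.

*The inequality $\le$.* Take a maximizer from Lemma 2.1, with entry $\pm\sigma_t$ at $(i_t,j_t)$. Then $\sigma_t=\min(1,\delta_t/(2y_{i_t}x_{j_t}))$. Let $r$ be the number of $\sigma_t$ equal to one. By Lemma 2.2, both $i_t$ and $j_t$ increase for $t>r$, since otherwise exchanging two rows or two columns, or both, would allow a better value. Lemma 2.3 now bounds the value by $\sum_t\gamma_t$.

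*The inequality $\ge$.* For each $t$ that is not full, choose $(i_t,j_t)$ attaining $\gamma_t$, and let $\theta_t$ attain $h$. Then $\theta_t=\delta_t/(2y_{i_t}x_{j_t})<1$, because $\theta=1$ gives at most $\delta_t-\omega(\Delta_t)$. We show that these separate choices fit into one matrix.

1. An index $t$ fails to be full exactly when some $R=R_{ij}$ and $\theta\in[0,1]$ satisfy
$$\omega(\Delta_t\cap R)-\theta^2\omega(R)>\delta_t(1-\theta).$$
This inequality persists as $t$ grows. So the full indices are $1,\dots,r$ for some $r\ge0$.

2. For $t>r$ we have $i_t,j_t\le t$, since lowering a larger index to $t$ increases $h$ and leaves $\Delta_t\setminus R_{i_tj_t}$ unchanged. Also $i_t+j_t\ge t+1$. Otherwise $R_{i_t+1,j_t}\subseteq\Delta_t$, and this rectangle is better because $\theta_t<1$.

3. Let $\varphi_t(i)=\omega(\Delta_t\cap\{k>i\})$ and $\psi_t(j)=\omega(\Delta_t\cap\{l>j\})$. Then $\omega(\Delta_t\setminus R_{ij})\le\varphi_t(i)+\psi_t(j)$, with equality at $(i_t,j_t)$ by step 2. For $r<s<t$, the functions $\varphi_t-\varphi_s$ and $\psi_t-\psi_s$ are nonincreasing. So giving the smaller row and column indices to $s$, and the larger to $t$, does not increase the total subtracted weight. Lemma 2.2 forces $i_s\le i_t$ and $j_s\le j_t$.

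4. Suppose $j_t=j_{t+1}=j$ with $t>r$. With $\theta$ fixed, compare the choice for $t$ with column $j-1$, and the choice for $t+1$ with column $j+1$. Optimality and step 2 give
$$\theta_t^2y_{i_t}\le y_{t+1-j}\le\theta_{t+1}^2y_{i_{t+1}}.$$
(For $j=1$ the first inequality holds because $i_t=t$.) But $\theta_s^2y_{i_s}=\delta_s^2/(4x_j^2y_{i_s})$ is strictly larger for $s=t$ than for $s=t+1$, a contradiction. Hence the $j_t$ increase strictly. By symmetry, so do the $i_t$.

Place $\theta_t$ at $(i_t,j_t)$ for $t>r$, and ones on a cheapest matching of the other rows and columns. By the equality case of Lemma 2.3, this contraction has value at least $\sum_t\gamma_t$. ■

## 2.2 The Price of an Off-Diagonal Block

Let $I=[u_0,u]$ and $J=[v,v_0]$ be intervals of indices with $u<v$. Their *span* is $H=[u_0,v_0]$. We say that $Q\in\mathcal O$ *acts on* $H$ if it agrees with the identity outside $H\times H$. Define

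$$
c_{IJ}(Q):=\sum_{u\le k,l<v}\alpha_k\beta_l\,d_{kl}(Q).
$$

For $W\in\mathbb R^{I\times J}$, put

$$
\Gamma_{IJ}(W):=\sum_{t=1}^{\min(|I|,|J|)}\ \max_{u\le i,j\le v}\Big[h\big(\sigma_t(W),(a_u-a_i)(b_v-b_j)\big)-\pi_t(i,j)\Big].\tag{2.5}
$$

Here $\pi_t(i,j)$ is the sum of $\alpha_k\beta_l$ over those $u\le k,l<v$ that satisfy $k-l<t$ and at least one of $k\ge i$, $l<j$.

**Proposition 2.1** *We have*

$$
\max_{Q\in\mathcal O}\ \langle W,Q_{IJ}\rangle-c_{IJ}(Q)=\Gamma_{IJ}(W),
$$

*and some maximizer acts on $H$. If $a$ and $b$ are constant on each of $I$ and $J$, and $C$ vanishes outside $I\times J$, then $G(C)=\Gamma_{IJ}(C_{IJ})$.*

**Proof.** First let $I=[1,u]$ and $J=[v,n]$ have equal size, and put $g=v-u-1$. Let $M$ be the submatrix of $Q$ with rows $i>u$ and columns $j<v$, and let $F$ be the submatrix above it. Then $M^TM=\mathrm{Id}-F^TF$ and $Q_{IJ}Q_{IJ}^T=\mathrm{Id}-FF^T$. So the singular values of $M$ are those of $Q_{IJ}$ together with $g$ ones. Every contraction of this order with $g$ singular values equal to one occurs: complete each of its other singular values to a plane rotation.

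Give row $i$ of $M$ the weight $y_i=a_u-a_{\min(i,v)}$, and column $j$ the weight $x_j=b_v-b_{\max(j,u)}$. By (1.1),

$$
\sum_{i>u,\,j<v}y_ix_jQ_{ij}^2=c_{IJ}(Q)+c_0,\qquad c_0:=\sum_{u\le k,l<v}\alpha_k\beta_l(l-k)_+ .
$$

Rotating the rows in $I$ and the columns in $J$ leaves $M$ unchanged. By von Neumann's trace inequality, the best such rotations give $\langle W,Q_{IJ}\rangle=\sum_t\sigma_t(W)\sigma_{g+t}(M)$.

Apply Theorem 2.1 to $M$ with its columns reversed, taking $\delta_1=\cdots=\delta_g=\Lambda$ large and $\delta_{g+t}=\sigma_t(W)$. By (2.2), every maximizer has $\sigma_1=\cdots=\sigma_g=1$. The nonzero cell weights are among the products $\alpha_k\beta_l$ with $u\le k,l<v$, and $\Delta_s$ corresponds to $k-l<s-g$. The first $g$ terms on the right of (2.1) sum to $g\Lambda-c_0$, and the others form (2.5). The additional choices $i=u$ or $j=v$ in (2.5) give $\delta_s-\omega(\Delta_s)$, and do not alter the maxima. This proves the formula in the present case.

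For general $I,J$, enlarge them to $[1,u]$ and $[v,n]$. Equalize their sizes by adjoining an identity block to $Q$, and pad $W$ with zeros. Zero singular values contribute nothing to (2.5), so we get the inequality $\le$. For attainment, let $r=\min(|I|,|J|)$. Use the first case on $[u-r+1,v+r-1]$ with $\operatorname{Diag}(\sigma(W))$, extend by the identity, and rotate the rows in $I$ and the columns in $J$ to match the singular vectors of $W$.

Finally, $c\ge c_{IJ}$ always. Under the last hypothesis, $c=c_{IJ}$ for matrices acting on $H$. ■

## 2.3 Distortion of VSDR and MSDR

The vector lifting ***VSDR*** of ***OQAP*** linearizes $XX^T=X^TX=\mathrm{Id}$ in a positive semidefinite moment matrix of order $n^2+1$. Its feasible points are the first and second moments of random matrices $\Xi$ with

$$
\mathbb E\,\Xi\Xi^T=\mathbb E\,\Xi^T\Xi=\mathrm{Id}.\tag{2.6}
$$

By ***MSDR*** we mean the matrix lifting of [7] for the orthogonality constraints, with majorization imposed in full. It minimizes $\langle A,Y\rangle+\langle C,X\rangle$ subject to

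$$
\begin{pmatrix}\mathrm{Id}&X^T&BX^T\\X&\mathrm{Id}&Y\\XB&Y&Z\end{pmatrix}\succeq0,
$$

where the spectra of $Y$ and $Z$ are majorized by those of $B$ and $B^2$. The constraints of [7] that are specific to permutations are not valid for ***OQAP*** and are omitted.

**Proposition 2.2** *Both relaxations have distortion at least $\sqrt{(n-1)/2}$ at some pair with $\kappa(A)=\kappa(B)=1$, for each odd $n\ge3$. Both have distortion at least $\sqrt{\kappa/2}$ at some pair with $n=3$ and $\kappa(A)=\kappa(B)=\kappa$, for each $\kappa\ge2$.*

**Proof.** Under (2.6), the expectations of $\Xi$, $\Xi B\Xi^T$ and $\Xi B^2\Xi^T$ are feasible for ***MSDR***. Indeed, the block matrix is an expected Gram matrix. Majorization holds because $(\mathbb E(U^T\Xi)_{ij}^2)$ is doubly stochastic for every $U\in\mathcal O$. So it suffices to construct $\Xi$.

Let $S$ be doubly stochastic, and fix a set of positions with no two in a row or column. Take $\Xi_{ij}=\pm\sqrt{S_{ij}}$, with sign $+$ at these positions and independent uniform signs elsewhere. Then (2.6) holds. Below, the fixed positions are the support of $C$.

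For $n=2r+1$, let $a$ consist of $r+1$ ones followed by zeros, and $b$ of $r$ zeros followed by ones. Let $C=-\delta\sum_{i\le r}E_{i,r+1+i}$. Let $P_i$ be the matrix of the 3-cycle with ones at $(i,r+1+i)$, $(r+1+i,r+1)$ and $(r+1,i)$. Then $c(P_i)=0$, so $S=\frac1r\sum_iP_i$ gives objective value $\mu(0)-\delta\sqrt r$. Proposition 2.1 gives

$$
G(\rho C)\le\rho\delta+(r-1)\rho^2\delta^2/4.
$$

Letting $\delta\downarrow0$ shows that distortion $\rho$ requires $\rho\ge\sqrt r$.

For $n=3$, take $\alpha=(1,\kappa-1)$, $\beta=(\kappa-1,1)$ and $C=-\delta E_{13}$. Now $c(P_1)=2\kappa-1$. For small $\delta$, the best matrix $S=(1-\theta^2)\mathrm{Id}+\theta^2P_1$ gives the value $\mu(0)-\delta^2/(4(2\kappa-1))$. Proposition 2.1 gives $G(\rho C)=\rho^2\delta^2/(4\kappa^2)$ for small $\delta$. Hence $\rho^2\ge\kappa/2$. ■

## 2.4 The Singular Value Bound, SVB

### 2.4.1 Separated Blocks

The formula of Proposition 2.1 ignores the variation of $a$ and $b$ inside $I$ and $J$. For suitable blocks this loses only a constant.

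**Definition 2.1** *The pair $I=[u_0,u]$, $J=[v,v_0]$ is separated if there are $u\le u_1<v_1\le v$ with*

$$
0<a_{u_0}-a_{v_0}\le4(a_{u_1}-a_{v_1}),\qquad 0<b_{v_0}-b_{u_0}\le4(b_{v_1}-b_{u_1}),\tag{2.7}
$$

$$
a_{u_0}-a_u\le a_u-a_{u_1},\qquad b_{v_0}-b_v\le b_v-b_{v_1}.\tag{2.8}
$$

**Lemma 2.4** *Let $(I,J)$ be separated, and let $Q$ act on its span $H$. There is $\tilde Q\in\mathcal O$ acting on $H$ with $\tilde Q_{IJ}=Q_{IJ}$ and $c(\tilde Q)\le25\,c_{IJ}(Q)$.*

**Proof.** For matrices acting on $H$, only $u_0\le k,l<v_0$ contribute to (1.2). We may therefore take $H=[1,n]$. Write $c[\alpha',\beta']$ for the sum in (1.2) with nonnegative weights $\alpha',\beta'$.

We first describe a sorting step. Fix $\alpha'$ and $l_0$, and let $A'=\operatorname{Diag}(a')$ with $a'_j=\sum_{k\ge j}\alpha'_k$. Then

$$
\sum_k\alpha'_kd_{kl}(Q)=\sum_{j\le l}\big(a'_j-(Q^TA'Q)_{jj}\big).\tag{2.9}
$$

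Rotate the first $l_0$ columns of $Q$ so that the leading $l_0\times l_0$ block of $Q^TA'Q$ is diagonal and nonincreasing. By Cauchy interlacing, the summands with $j\le l_0$ are now nonnegative. So for $l\le l_0$, (2.9) is at most its value at $l_0$. For $l\ge l_0$ it is unchanged. Transposing and reversing the indices gives the analogous step for the rows after an index $k_0$.

Choose $k_0,l_0\in[u_1,v_1)$ independently, with probabilities proportional to $\alpha_k$ and $\beta_l$ respectively. Obtain $\alpha'$ from $\alpha$ by moving all mass at $k>k_0$ to $k_0$. Obtain $\beta'$ from $\beta$ by moving all mass at $l<l_0$ to $l_0$. Sort the columns up to $l_0$ using $\alpha'$, which gives $Q'$. Then sort the rows after $k_0$ using $\beta$, which gives $\tilde Q$. Neither step changes the block $I\times J$, and

$$
c(\tilde Q)\le c[\alpha',\beta](Q')\le c[\alpha',\beta'](Q).
$$

The expectation of the right side is $c[\bar\alpha,\bar\beta](Q)$, where $\bar\alpha=\mathbb E\alpha'$ and $\bar\beta=\mathbb E\beta'$. By (2.7):

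- $\bar\alpha$ equals $\alpha$ before $u_1$, is at most $5\alpha$ on $[u_1,v_1)$, and vanishes from $v_1$ on;
- $\bar\beta$ vanishes before $u_1$, is at most $5\beta$ on $[u_1,v_1)$, and equals $\beta$ from $v_1$ on.

On $k\le l$, the quantity $d_{kl}$ is nondecreasing in $k$ and nonincreasing in $l$. Move the mass of $\bar\alpha$ on $[u_0,u)$ proportionally onto $[u,u_1)$. Then move the mass of $\bar\beta$ on $[v,v_0)$ proportionally onto $[v_1,v)$. The sum does not decrease, and by (2.8) the receiving weights at most double. The final weights are supported on $[u,v)$ and are at most $5\alpha$ and $5\beta$. Thus $\mathbb E\,c(\tilde Q)\le25\,c_{IJ}(Q)$. ■

A *family* is a set of separated pairs whose spans are disjoint. Let $m\le n$ be the number of maximal intervals on which both $a$ and $b$ are constant.

**Lemma 2.5** *The positions $i<j$ with $a_i\ne a_j$ and $b_i\ne b_j$ can be partitioned into separated blocks $I\times J$ that form at most $\min\{64L_A^2L_B^2,\binom m2\}$ families.*

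**Proof.** For the count $\binom m2$, use pairs of the $m$ intervals, one pair per family, with $u_1=u$ and $v_1=v$.

For the other count, scale $a$ and $b$ so that their least positive gaps are one. Given reals with $1\le s'-s\le\kappa$, let $q$ be the largest integer for which

$$
\lfloor s'/2^q\rfloor-\lfloor s/2^q\rfloor\ge2.
$$

Then $-1\le q<\log_2\kappa$, and the displayed difference is 2 or 3. Assign to $(s,s')$ the half-open dyadic intervals $D\ni s$ and $D'\ni s'$ of length $2^q$. All pairs of values in $D\times D'$ receive the same assignment. The distance between $D$ and $D'$ is at least $2^q$, and their convex hull has length at most $4\cdot2^q$.

Colour $(D,D')$ by $q$, the displayed difference, and $\lfloor s/2^q\rfloor\bmod4$. There are at most $8(2+\log_2\kappa)$ colours, and distinct pairs of one colour have disjoint convex hulls.

Apply this to $(-a_i,-a_j)$ and to $(b_i,b_j)$. Positions with the same four dyadic intervals form a product $\bar I\times\bar J$ of intervals. Put $u_1=\max\bar I$ and $v_1=\min\bar J$. Every pair of subintervals of $\bar I$ and $\bar J$ satisfies (2.7).

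Split $\bar I$ into at most $L_A$ classes, according to which of $\{0\},[1,2),[2,4),\dots$ contains $a_i-a_{u_1}$. Split $\bar J$ likewise using $b_j-b_{v_1}$. Each pair of classes satisfies (2.8). Blocks with the same two colours and the same two class numbers form a family. ■

### 2.4.2 The Cuts

The substitution $(A,B,C,X)\mapsto(-B,-A,C^T,X^T)$ preserves the problem and our ordering conventions. We use it to define blocks, families and functions $\Gamma_{IJ}$ below the diagonal. Let $\mathcal F_1,\dots,\mathcal F_N$ be all the families, from both sides of the diagonal. If there are none, take a single empty family.

Let $\Gamma^*_{IJ}(V)=\sup_W(\langle W,V\rangle-\Gamma_{IJ}(W))$ be the convex conjugate. We introduce the convex relaxation

$$
\begin{array}{rl}
\mu_{\mathbf{SVC}}(C):=\min&\langle A,Y\rangle+\langle C,X\rangle\\
\text{s.t.}&\langle A,Y\rangle\ge\mu(0)+\displaystyle\sum_{(I,J)\in\mathcal F_s}\Gamma^*_{IJ}(X_{IJ}),\quad s=1,\dots,N,\\
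&\|X\|\le1.
\end{array}\tag{2.10}
$$

Each cut raises the eigenvalue bound by an amount determined by singular values of blocks of $X$.

There is also a bound that needs no solver. Let $C_0$ agree with $C$ at the positions where $a_i=a_j$ or $b_i=b_j$, and vanish elsewhere. Define

$$
(\boldsymbol{SVB})\qquad \mu_{\mathbf{SVB}}(C):=\mu(0)-\|C_0\|_*-\frac1N\sum_{s=1}^N\sum_{(I,J)\in\mathcal F_s}\Gamma_{IJ}(NC_{IJ}).
$$

Once $A$ and $B$ are diagonalized, this requires the singular values of $C_0$ and of the blocks of $C$, and polynomially many further operations.

**Theorem 2.2** *For all symmetric $A,B$ and all $C$,*

$$
\mu(\rho C)\le\mu_{\mathbf{SVB}}(C)\le\mu_{\mathbf{SVC}}(C)\le\mu(C),\qquad
\rho=25N\le\min\{3200\,L_A^2L_B^2,\ 25m^2\}.
$$

**Proof.** For $Q\in\mathcal O$, Proposition 2.1 gives $\Gamma_{IJ}^*(Q_{IJ})\le c_{IJ}(Q)$. Within a family, the functions $c_{IJ}$ use disjoint terms of (1.2). So $(Q,QBQ^T)$ is feasible in (2.10), which proves the last inequality.

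For the middle inequality, average the $N$ cuts and use

$$
\Gamma^*_{IJ}(X_{IJ})+\langle NC_{IJ},X_{IJ}\rangle\ge-\Gamma_{IJ}(NC_{IJ}),\qquad \langle C_0,X\rangle\ge-\|C_0\|_* .
$$

For the first inequality, fix a family $\mathcal F_s$. For each of its blocks, take the maximizer in Proposition 2.1 for $W=NC_{IJ}$ and apply Lemma 2.4. The resulting matrices act on disjoint intervals. They combine into one $Q\in\mathcal O$, and their costs add.

Give independent uniform signs to all rows outside the sets $I$ of the family, and to all columns outside its sets $J$. This preserves $c(Q)$. The expectation of the signed matrix agrees with $Q$ on the blocks of the family and vanishes elsewhere. Therefore

$$
G(25NC)\ge25\sum_{(I,J)\in\mathcal F_s}\Gamma_{IJ}(NC_{IJ}).\tag{2.11}
$$

It remains to bound $C_0$. Let $\Pi_A$ and $\Pi_B$ retain the diagonal blocks belonging to the eigenspaces of $A$ and of $B$. An orthogonal matrix that commutes with $A$ or with $B$ has $c=0$. Hence $\|\Pi_AC\|_*$ and $\|\Pi_BC\|_*$ are at most $G(C)$. Now $C_0=\Pi_AC+\Pi_BC-\Pi_A\Pi_BC$, and $\Pi_A$ does not increase the nuclear norm. So $\|C_0\|_*\le3G(C)\le3G(\rho C)/\rho$. Averaging (2.11) over $s$ yields

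$$
\mu(0)-\mu_{\mathbf{SVB}}(C)\le\Big(\frac3\rho+\frac1{25}\Big)G(\rho C)\le G(\rho C).\qquad\blacksquare
$$

Very small eigenvalue gaps can be traded for an additive error.

**Corollary 2.1** *Let $0<\eta\le1$ and $\rho=3200(3+\log_2(1/\eta))^4$. For all symmetric $A,B$, one evaluation of **SVB** gives a bound $w$ with*

$$
\mu(\rho C)-4\eta n\|A\|\|B\|\le w(C)\le\mu(C).
$$

**Proof.** Round the eigenvalues of $A$ and $B$ towards zero, to multiples of $\eta\|A\|$ and $\eta\|B\|$. Both rounded matrices have $\kappa\le2/\eta$. On $\mathcal O$ the objective changes by at most $2\eta n\|A\|\|B\|$. Subtract this amount from ***SVB*** for the rounded data. ■

**Remark 2.1** *In the original coordinates, the cuts apply to $U_A^TXU_B$, where $U_A$ and $U_B$ are the eigenbases. They hold for every permutation matrix, so they can be added to the relaxations of [7]. For the projected relaxation $\mathbf{MSDR}_3$, one uses $\hat A,\hat B,\hat X,\hat Y$.*

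# 3 Limits on Polynomial Time Bounds

A Label Cover instance consists of a bipartite multigraph with edge set $E$, labels $1,\dots,q$, and a set of accepted label pairs on each edge. Let $\mathrm{opt}$ be the largest number of edges accepted under one labelling of the vertices. We assume $|E|\ge2$ and $\mathrm{opt}\ge1$. The problem *with gap* $\gamma$ is to distinguish $\mathrm{opt}=|E|$ from $\mathrm{opt}\le|E|/\gamma$.

By the PCP theorem and parallel repetition [3, 14], this problem is NP-hard for every constant $\gamma$. For instances of size $s$ and fixed $0<\eta<1$, it is NP-hard under quasipolynomial time reductions with $\gamma=2^{(\log s)^{1-\eta}}$. The Projection Games Conjecture [11] predicts NP-hardness with $\gamma=s^\eta$ for some $\eta>0$.

**Theorem 3.1** *Put $\nu=n+L_A+L_B$. Consider bounds computable in polynomial time for integer diagonal $A,B$ and rational $C$, encoded in binary.*

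1. *Unless $\mathrm P=\mathrm{NP}$, none has constant distortion.*
2. *Unless NP has quasipolynomial time algorithms, none has distortion $2^{(\log\nu)^{1-\eta}}$, for any fixed $0<\eta<1$.*
3. *If Label Cover with some polynomial gap is not solvable in polynomial time, then there is $\eta>0$ such that none has distortion $\nu^\eta$.*

The reduction passes through a quartic problem. For a matrix $W$ made of $P\times P$ blocks $W_{st}$ of order $q$, let

$$
\operatorname{val}(W):=\max\Big\{\sum_{s,t}(\xi_s^TW_{st}\zeta_t)^2:\ \|\xi_s\|\le1,\ \|\zeta_t\|\le1\Big\}.
$$

The maximum is attained at unit vectors. For a nonzero integer matrix it is at least one.

**Lemma 3.1** *From a Label Cover instance one can compute, in polynomial time, a nonzero integer matrix $W$ and an integer $T$ with $|\operatorname{val}(W)-T^2\,\mathrm{opt}|\le T^2$.*

**Proof.** Let $\mathcal A$ be the set of accepted triples (edge, left label, right label). Take a field $\mathbb F$ of characteristic two and order $T$, with $|\mathcal A|^4\le T\le2|\mathcal A|^4$. Identify $\mathcal A$ with a subset of $\mathbb F$, and let $\chi:\mathbb F\to\{\pm1\}$ be a nontrivial additive character.

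Index block rows by pairs $(g,f)$ and block columns by pairs $(g',f')$, where $g$ is a left vertex, $g'$ is a right vertex, and $f,f'\in\mathbb F$. Set

$$
W_{(g,f),(g',f')}=\sum_{e}\chi(eff')\,E_{\ell(e),\ell'(e)}.
$$

The sum is over the triples $e$ on edges between $g$ and $g'$, and $\ell(e),\ell'(e)$ are their labels. Pad with zero blocks to make $W$ square. The blocks with $f=0$ show that $W\ne0$.

Expand the squares in the definition of $\operatorname{val}(W)$. The terms with $e=e'$ sum to

$$
\sum_e\Big(\sum_f\xi_{(g,f)}(\ell(e))^2\Big)\Big(\sum_{f'}\zeta_{(g',f')}(\ell'(e))^2\Big).
$$

For unit vectors, this is $T^2$ times the expected number of accepted edges under an independent random labelling. So it is at most $T^2\,\mathrm{opt}$, with equality for the indicator vectors of an optimal labelling.

For $e\ne e'$ we use the standard Hadamard matrix estimate. The matrix $(\chi((e+e')ff'))_{f,f'}$ has norm $\sqrt T$, and it is paired with two vectors whose entries lie in $[-1,1]$. Each such pair $e,e'$ contributes at most $T^{3/2}$ in absolute value. Their total is at most $|\mathcal A|^2T^{3/2}\le T^2$. ■

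**Lemma 3.2** *Given a nonzero integer block matrix $W$ and an integer $R\ge1$, one can compute in polynomial time integer diagonal $A,B$, a rational $C$, and a rational $\varepsilon>0$ such that*

$$
G(C)\ge\frac{\varepsilon^2}{32}\operatorname{val}(W),\qquad G(\rho C)\le\rho^2\varepsilon^2\operatorname{val}(W)\quad(1\le\rho\le R).
$$

**Proof.** Put

$$
n=2Pq,\qquad \Lambda=n+\|W\|_F^2,\qquad \Omega=\Lambda^{4P+4},\qquad \varepsilon=1/(64R\Omega^2).
$$

Divide the left half of the indices into intervals $I_1,\dots,I_P$ of length $q$, numbered outwards from the middle. Divide the right half likewise into $J_1,\dots,J_P$. Call the index of each interval nearest to the middle its *inner* index.

- For $j\in I_s$, set $a_j=s$ and $b_j=-x_j$. Here $x_j=\Lambda^{4s}$ if $j$ is inner, and $x_j=\Lambda^{4s+2}$ otherwise.
- For $i\in J_t$, set $b_i=t$ and $a_i=-y_i$. Here $y_i=\Lambda^{4t}$ if $i$ is inner, and $y_i=\Lambda^{4t+2}$ otherwise.

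These lists have the required order. Let $C_{I_sJ_t}=\varepsilon\Lambda^{2s+2t}W_{st}$, and let $C$ vanish elsewhere. Then $\|A\|_F,\|B\|_F\le\Omega$ and $\sum_{s,t}\|C_{I_sJ_t}\|_F\le\varepsilon\Omega$.

*Upper bound.* For $Q\in\mathcal O$, let $F$ be its part outside the $2P$ diagonal blocks. At each boundary $k$ between blocks, $\alpha_k,\beta_k\ge1$. Keeping only the terms $d_{kk}$ at these boundaries in (1.2), or only the terms with $l\le n/2\le k$, gives respectively

$$
c(Q)\ge\tfrac12\|F\|_F^2,\qquad c(Q)\ge\sum_{j\le n/2<i}y_ix_jQ_{ij}^2.\tag{3.1}
$$

Write $I=I_s$ and $J=J_t$. Multiply the $(I,J)$ block of $QQ^T=\mathrm{Id}$ on the right by $Q_{JJ}$, and use the $(J,J)$ block of $Q^TQ=\mathrm{Id}$. With $H$ ranging over the $2P$ intervals,

$$
Q_{IJ}+Q_{II}Q_{JI}^TQ_{JJ}
=Q_{IJ}\sum_{H\ne J}Q_{HJ}^TQ_{HJ}-\sum_{H\ne I,J}Q_{IH}Q_{JH}^TQ_{JJ}.
$$

The right side has Frobenius norm at most $2\|F\|_F^2\le4c(Q)$. Since $\rho\varepsilon\Omega\le1/8$, replacing every $Q_{IJ}$ by $-Q_{II}Q_{JI}^TQ_{JJ}$ changes $\langle\rho C,Q\rangle$ by at most $c(Q)/2$. Bound the other half of $c(Q)$ by the second inequality in (3.1), and complete the square in each entry of $Q_{JI}$. We obtain

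$$
\langle\rho C,Q\rangle-c(Q)\le\frac{\rho^2\varepsilon^2}2\sum_{s,t}\sum_{j\in I_s,\,i\in J_t}\frac{\Lambda^{4s+4t}}{x_jy_i}\big(Q_{I_sI_s}^TW_{st}Q_{J_tJ_t}^T\big)_{ji}^2 .
$$

The terms of the sum with both indices inner total at most $\operatorname{val}(W)$: take $\xi_s$ to be the inner column of $Q_{I_sI_s}$, and $\zeta_t$ the inner row of $Q_{J_tJ_t}$. The other terms total at most $\Lambda^{-2}\|W\|_F^2\le1\le\operatorname{val}(W)$. This proves the upper bound.

*Lower bound.* Take optimal unit vectors $\xi_s,\zeta_t$. Let $U\in\mathcal O$ be block diagonal, with inner column $\xi_s$ on $I_s$, and equal to the identity on the right half. Define $V$ likewise from the $\zeta_t$, with the identity on the left half. Then $U$ commutes with $A$, and $V$ with $B$.

Let $K$ be skew-symmetric, with

$$
K_{ji}=-K_{ij}=\frac{\varepsilon\,\xi_s^TW_{st}\zeta_t}{8\Lambda^{2s+2t}}
$$

for inner $j\in I_s$ and inner $i\in J_t$, and zeros elsewhere. Then $\|K\|_F\le\varepsilon$. Put $Q=U\exp(K)V^T$, so that $c(Q)=c(\exp K)$. Taylor's formula gives

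$$
\langle C,Q\rangle\ge\frac{\varepsilon^2}8\operatorname{val}(W)-\frac12\Omega\varepsilon^3,\qquad
c(Q)\le\sum_{j<i}(a_j-a_i)(b_i-b_j)K_{ji}^2+\frac43\Omega^2\varepsilon^3 .
$$

On the support of $K$ we have $(a_j-a_i)(b_i-b_j)\le4y_ix_j$. So the last sum is at most $\varepsilon^2\operatorname{val}(W)/16$. The two remainders total at most $2\Omega^2\varepsilon^3\le\varepsilon^2/32$, which proves the lower bound. ■

**Proof of Theorem 3.1.** Apply both lemmas with $R=|E|$. The resulting $\nu$ is polynomial in the size of the Label Cover instance. We may assume $\gamma\le|E|$, since $\mathrm{opt}\ge1$. Let $w$ have distortion $\rho$ with $\rho^2\le\gamma/256$.

If $\mathrm{opt}=|E|$, then $\operatorname{val}(W)\ge T^2|E|/2$, and

$$
\mu(0)-w(C)\ge G(C)\ge\varepsilon^2T^2|E|/64.
$$

If $\mathrm{opt}\le|E|/\gamma$, then $\operatorname{val}(W)\le2T^2|E|/\gamma$, and

$$
\mu(0)-w(C)\le G(\rho C)\le\varepsilon^2T^2|E|/128.
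$$

So $w$ solves Label Cover with gap $\gamma$. Part 1 follows with a large constant gap, part 2 with the gap $2^{(\log s)^{1-\eta/2}}$, and part 3 with a polynomial gap. ■

**Remark 3.1** *The margin between the two cases has polynomially many bits. So the proof also covers convex relaxations that can be solved to any prescribed number of bits in polynomial time. Unless $\mathrm P=\mathrm{NP}$, no such relaxation $\mathcal R(B)$ satisfies*

$$
\mathcal K(B)\subseteq\mathcal R(B)\subseteq\{(\rho X,Y):(X,Y)\in\mathcal K(B)\}
$$

*for all $B$ with one constant $\rho$.*

# 4 Conclusion

Exact descriptions of the two projections of $\mathcal K(B)$ do not control their coupling: the matrix and vector liftings have unbounded distortion already for $n=3$. The singular value cuts reduce the distortion to $O(L_A^2L_B^2)$ in every dimension, and to $O(n^2)$ for all spectra. Under standard complexity assumptions, some dependence of this kind is necessary.

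We have not optimized the constants, and the best exponent of $L_A+L_B$ remains open. Our guarantees are relative to ***OQAP***. How much the cuts add in practice, alongside the nonnegativity and diagonal constraints for ***QAP***, has not been tested.
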